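# A short proof of a 1.76-approximation for the metric two-level facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved that the metric uncapacitated two-level facility location problem (2-LFLP) can be approximated in polynomial time within $1.77(1+\epsilon)^2$, for every constant $\epsilon>0$. His proof rounds a linear program at each greedy step, derandomizes the rounding, and imports a bound on a factor-revealing linear program. We give a short, self-contained proof that needs none of these steps. Our algorithm is deterministic and combinatorial, and its ratio is $1.76$.

The main idea is to grow each candidate tree of facilities greedily from a prescribed leaf. Starting from the leaf nearest to the root adds one term to the usual bound on the clients' offers. With this term, a single integral replaces the factor-revealing program.

**Key words.** Two-level facility location – Approximation algorithm – Greedy algorithm – Dual fitting

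## 1. Introduction

### 1.1. Problem statement

An instance of the metric 2-LFLP consists of a set $\mathcal D$ of $n$ clients and two disjoint nonempty sets of facilities $\mathcal F_1,\mathcal F_2$. We call the members of $\mathcal F_1$ *leaves* and those of $\mathcal F_2$ *roots*, and put $\mathcal F=\mathcal F_1\cup\mathcal F_2$. Each facility $v$ has an opening cost $f_v\ge0$. The distances $c$ on $\mathcal D\cup\mathcal F$ are nonnegative and symmetric, and they obey the triangle inequality.

Serving client $j$ through leaf $k$ and root $i$ costs $c_{jki}=c_{jk}+c_{ki}$. For $S\subseteq\mathcal F$ let
$$f(S)=\sum_{v\in S}f_v,\qquad c(j,S)=\min\{c_{jki}: k\in S\cap\mathcal F_1,\ i\in S\cap\mathcal F_2\},$$
where $\min\emptyset=\infty$. The task is to minimize $f(S)+\sum_{j}c(j,S)$. We write $\mathrm{OPT}$ for the minimum and $x^+$ for $\max\{x,0\}$.

### 1.2. Previous results

Shmoys, Tardos and Aardal [15] obtained the ratio $3.16$ for this problem. Aardal, Chudak and Shmoys [1] lowered it to $3$, and Ageev, Ye and Zhang [2] to $2.43$. Zhang [16, Theorem 2] then reached $1.77(1+\epsilon)^2$, and we know of no smaller published ratio. The later LP-rounding algorithm of Byrka, Li and Rybicki [3] gives $1.79$ for two levels, through a numerically solved auxiliary program. Krishnaswamy and Sviridenko [10] ruled out ratios below $1.539$ under a standard complexity assumption.

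Zhang runs the greedy algorithm of Jain et al. [8] with trees, each consisting of a root and a set of leaves, in place of facilities. He finds good trees by derandomized LP rounding, at the loss of a factor $e/(e-1)$ on opening costs. The constant $1.77$ then comes from the bound $(1.118,1.77)$ for the factor-revealing program of [8], which he quotes from Mahdian, Ye and Zhang [12]. Much of the difficulty lies in that quoted bound. The written-out proofs that we know, [13] and [11, Appendix E], treat the neighbouring pair $(1.11,1.78)$ and use a family of multipliers with several tuned parameters.

For one level, the optimal ratio $1.463\ldots$ has recently been attained [7, 14]. That work relies on iterative rounding and a substantial analytic comparison theorem, and we do not use it.

### 1.3. Our results and techniques

We prove that the metric 2-LFLP has a deterministic polynomial-time $1.76$-approximation algorithm. This implies Zhang's theorem for every $\epsilon>0$. The proof invokes no external result.

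Consider one tree of an optimal solution. Let $d_j$ be the optimal connection cost of its client $j$, and let $B_j$ be that client's current budget in the greedy process. Zhang bounds $\sum_j(B_j-d_j)^+$ by $e/(e-1)$ times the opening cost of the tree. We obtain the same bound for the larger sum
$$\sum_j\Big[(B_j-d_j)^++\tfrac13(B_j-3d_j)^+\Big].$$
The second term appears because the leaf nearest to the root can, by itself, serve each client $j$ at cost at most $3d_j$. We integrate this inequality against $dt/(t-1)$ over one interval of rescaled time. What remains is to check two cases for a single client.

The stronger inequality and its use in this integration are our contribution. The other ingredients are known, and we prove them in the form needed.

- The budgets, and the idea of taking weighted sums of offer inequalities, come from [8].
- The use of approximately best trees is due to Zhang [16].
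- The logarithmic estimate in Section 2 is the usual analysis of greedy augmentation [4, 6]. See [9] for a submodular version.
- The factor 3 for collapsing a tree to one path appears in the path reduction of [2]. Mixing the distances $d$ and $3d$ with weights $1-1/e$ and $1/e$ is familiar from [5].
- The final cost-scaling step follows [4] and [16, Section 4], although we need no separate improvement phase.

### 1.4. Organization of the paper

Section 2 constructs the candidate trees. Section 3 gives the algorithm and proves the main theorem. Section 4 contains closing remarks.

## 2. An algorithm for finding profitable trees

In this section each client has a budget $B_j\ge0$ and each facility has a price $w_v\ge0$. A *tree* is a pair $(i,P)$ with $i\in\mathcal F_2$ and $\emptyset\ne P\subseteq\mathcal F_1$. The clients offer it
$$g_i(P)=\sum_{j\in\mathcal D}\max_{k\in P}\,(B_j-c_{jki})^+ .$$
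The tree is *profitable* if $g_i(P)>w_i+w(P)$. The *gain* of a leaf $k$ is $g_i(P\cup\{k\})-g_i(P)$.

**Algorithm TREES.** For every root $i$ and every leaf $h$, do the following.

*Step 1.* Set $P=\{h\}$ and list $(i,P)$.

*Step 2.* While some leaf has positive gain, add to $P$ such a leaf with the least ratio of price to gain, and list the new tree $(i,P)$.

The algorithm lists at most $|\mathcal F_2||\mathcal F_1|^2$ trees and takes polynomial time.

**Theorem 1.** *If no listed tree is profitable, then every tree $(i,K)$ and every $h\in K$ satisfy*
$$\Big(1-\frac1e\Big)g_i(K)+\frac1e\,g_i(\{h\})\le w_i+w(K).$$

*Proof.* Let $P_0=\{h\},P_1,\dots$ be the sets grown from $i$ and $h$. Put $L=w(K\setminus\{h\})$ and $u_s=g_i(K)-g_i(P_s)$, so that $u_0\ge0$.

Suppose that $u_s>L$. The gains of the leaves in $K\setminus P_s$ sum to at least $u_s$, because each client's offer to $K$ is attained at a single leaf. Their prices sum to at most $L$. Hence one of them has positive gain and ratio at most $L/u_s$. So the algorithm adds another leaf, and that leaf has price at most $(u_s-u_{s+1})L/u_s$.

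There is therefore a first index $q$ with $u_q\le L$. We claim that
$$u_q+w(P_q\setminus\{h\})\le L+u_0/e. \tag{1}$$
If $q=0$ or $L=0$, then $w(P_q\setminus\{h\})=0$ and (1) is clear. Otherwise, summing the price bounds gives
$$w(P_q\setminus\{h\})\le\int_{u_q}^{u_0}\frac{L\,dx}{\max\{x,L\}}=L-u_q+L\ln\frac{u_0}{L},$$
and (1) follows from $\ln x\le x/e$.

Since $(i,P_q)$ is not profitable, (1) yields
$$g_i(K)=u_q+g_i(P_q)\le u_q+w_i+w(P_q)\le w_i+w(K)+\frac{g_i(K)-g_i(\{h\})}{e}.\qquad\square$$

## 3. The greedy algorithm for the 2-LFLP

Let $V=\max_j\min_{k,i}(f_k+f_i+c_{jki})$, and note that $V\le\mathrm{OPT}$. If $V=0$, opening a minimizing pair $k,i$ for each client gives a solution of cost zero. So assume $V>0$, and set
$$\delta=1.172,\qquad w=\delta f,\qquad \eta=\frac{V}{2000\,n},\qquad N=2344\,n+1 .$$
Then $N\eta>\delta V$.

**Algorithm GREEDY.** Start with $S=\emptyset$. Perform the following round for $s=1,\dots,N$, and then output $S$.

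*Step 1.* Set $B_j=\min\{s\eta,\,c(j,S)\}$ for every client $j$, and run Algorithm TREES.

*Step 2.* If a listed tree $(i,P)$ is profitable, add $\{i\}\cup P$ to $S$ and return to Step 1. Otherwise end the round.

*Remark 1.* A tree contained in $S$ is offered nothing, so every addition enlarges $S$. Algorithm TREES is thus called at most $N+|\mathcal F|$ times, and the total running time is polynomial.

Let $S_s$ be the set $S$ at the end of round $s$. Put $S_0=\emptyset$, and $S_s=S_N$ for $s>N$.

*Remark 2.* Every one-leaf tree is listed. At the end of round $N$ we therefore have $B_j\le c_{jki}+\delta(f_k+f_i)$ for all $j,k,i$. Hence $B_j\le\delta V<N\eta$, which means that
$$c(j,S_N)<N\eta\qquad\text{for all } j\in\mathcal D. \tag{2}$$
In particular the output is feasible. We denote its opening cost $f(S_N)$ by $F$ and its connection cost by $C$.

For the analysis we let time be continuous. For real $t\ge0$ define
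$$r_j(t)=c(j,S_{\lceil t/\eta\rceil}),\qquad B_j(t)=\min\{t,r_j(t)\},\qquad \alpha_j=\inf\{t\ge0: r_j(t)\le t\}.$$
By (2), $\alpha_j$ is finite. Since $r_j$ is nonincreasing,
$$\begin{aligned}
&B_j(t)=t\ \text{ and }\ r_j(t)\ge\alpha_j &&\text{for } t<\alpha_j,\\
&B_j(t)=r_j(t)\le t &&\text{for } t>\alpha_j .
\end{aligned}\tag{3}$$

We first show that the numbers $\alpha_j$ pay for the solution.

**Lemma 1.** $\ \delta F+C\le\sum_{j\in\mathcal D}\alpha_j+n\eta$.

*Proof.* Follow the quantity
$$\Phi=w(S)+\sum_j\min\{s\eta,c(j,S)\}$$
through the algorithm. It is $0$ for $s=0$ and $S=\emptyset$, and by (2) it ends at $\delta F+C$. Adding a profitable tree $(i,P)$ raises $w(S)$ by at most $w_i+w(P)$ and lowers the sum by at least $g_i(P)$. So additions do not increase $\Phi$.

When $s$ advances to $s+1$, the term of client $j$ grows by at most $\eta$. It grows only if $r_j(s\eta)>s\eta$, which by (3) forces $s\eta\le\alpha_j$. The total increase due to $j$ is therefore at most $\alpha_j+\eta$. $\square$

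Fix an optimal solution, with opening cost $F^*$ and connection cost $C^*$. Attach each of its leaves to a nearest open root. Each client $j$ then has a cheapest open path that goes through a leaf to the root of that leaf. Fix such a path and call its cost $d_j$.

For each root $i$ used by these paths, let $K_i$ be the set of its leaves and $D_i$ the set of its clients. Put
$$W_i=\gamma\,\big(w_i+w(K_i)\big),\qquad\text{where }\gamma=\frac e{e-1}.$$
The sets $K_i$ are disjoint and the sets $D_i$ partition $\mathcal D$. Thus $\sum_iW_i\le\gamma\delta F^*$ and $\sum_jd_j=C^*$. Finally, let
$$b_j(t)=\big(B_j(t)-d_j\big)^++\tfrac13\big(B_j(t)-3d_j\big)^+ .$$

**Lemma 2.** *For every such root $i$ and every $t>0$,*
$$r_l(t)\le r_j(t)+d_j+d_l\qquad\text{for all } j,l\in D_i, \tag{4}$$
$$\sum_{j\in D_i}b_j(t)\le W_i. \tag{5}$$

*Proof.* Inequality (4) holds because $l$ can use any path that $j$ uses, at an extra cost of at most $c_{lj}\le c_{li}+c_{ij}\le d_l+d_j$.

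For (5), let $h$ be a leaf of $K_i$ nearest to $i$. If $j\in D_i$ uses the leaf $k$ in the optimal solution, then
$$c_{jhi}\le c_{jk}+c_{ki}+2c_{hi}\le d_j+2c_{ki}\le3d_j .$$
Consider the budgets $B_j$ at the end of round $\min\{\lceil t/\eta\rceil,N\}$. They satisfy $B_j\ge B_j(t)$, where for $t>N\eta$ we use (2). For these budgets,
$$g_i(K_i)\ge\sum_{j\in D_i}(B_j(t)-d_j)^+,\qquad g_i(\{h\})\ge\sum_{j\in D_i}(B_j(t)-3d_j)^+ .$$
No listed tree is profitable at the end of a round. Multiplying the inequality of Theorem 1 by $\gamma$ gives $g_i(K_i)+g_i(\{h\})/(e-1)\le W_i$. Since $1/(e-1)>1/3$, this proves (5). $\square$

The next lemma takes the place of the factor-revealing program.

**Lemma 3.** *For every such root $i$,*
$$\sum_{j\in D_i}\alpha_j\le0.94\,W_i+1.89\sum_{j\in D_i}d_j .$$

*Proof.* Let
$$\tau=\max_{j\in D_i}\ \min\Big\{\tfrac8{15}\alpha_j,\ \tfrac34(\alpha_j-d_j)\Big\}.$$
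If $\tau\le0$, then $\alpha_j\le d_j$ for all $j\in D_i$ and we are done. Otherwise we may assume $\tau=1$, because (3), (4), (5) and the claim are unchanged when all times, distances and costs are divided by $\tau$.

A client $l$ attaining the maximum has $\alpha_l\ge\frac{15}8$ and $\alpha_l\ge\frac43+d_l$. By (3), $r_l(t)\ge\frac43+d_l$ for $t<\frac{15}8$. Hence (4) gives
$$r_j(t)\ge\tfrac43-d_j\qquad\text{for all } j\in D_i \text{ and } 0<t<\tfrac{15}8. \tag{6}$$

Define
$$m=\int_{5/4}^{15/8}\frac{dt}{t-1}=\ln\frac72,\qquad I_j=\frac34\int_{5/4}^{15/8}\frac{b_j(t)}{t-1}\,dt .$$
Then $1.25<m<1.253$, and (5) gives $\sum_{j\in D_i}I_j\le\frac34mW_i\le0.94\,W_i$. It remains to show that each $j\in D_i$ satisfies
$$I_j\ge\alpha_j-1.89\,d_j .$$

*Case 1: $\alpha_j\le\frac{15}8$.* For $t<\alpha_j$, (3) gives
$$\tfrac34\,b_j(t)\ge\tfrac34\Big[(t-d_j)+\tfrac13(t-3d_j)\Big]=t-\tfrac32d_j .$$
For $\alpha_j<t<\frac{15}8$, (3) and (6) give
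$$\tfrac34\,b_j(t)\ge\tfrac34\big(r_j(t)-d_j\big)\ge1-\tfrac32d_j .$$
The first bound equals the second plus $t-1$. Dividing by $t-1$ and integrating, we get
$$I_j\ge\big(\alpha_j-\tfrac54\big)^++m\big(1-\tfrac32d_j\big)\ge\alpha_j-1.89\,d_j,$$
because $m>\frac54$ and $\frac32m<1.89$.

*Case 2: $\alpha_j>\frac{15}8$.* Since $\tau=1$, we have $\alpha_j\le\frac43+d_j$. By (3), $b_j(t)\ge(t-d_j)^+$ on the whole interval of integration. As $0.89/m<\frac34$,
$$I_j\ge\frac{0.89}m\int_{5/4}^{15/8}\frac{t-d_j}{t-1}\,dt=0.89\Big(1+\frac5{8m}\Big)-0.89\,d_j .$$
From $m<1.253$ we get $0.89\big(1+\frac5{8m}\big)>0.89\cdot1.4988>\frac43$. Therefore $I_j\ge\frac43-0.89\,d_j\ge\alpha_j-1.89\,d_j$. $\square$

**Theorem 2.** *Algorithm GREEDY is a deterministic polynomial-time $1.76$-approximation algorithm for the metric 2-LFLP.*

*Proof.* Remarks 1 and 2 give the running time and feasibility. Summing Lemma 3 over the roots and applying Lemma 1, we obtain
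$$\delta F+C\le0.94\,\gamma\delta F^*+1.89\,C^*+n\eta. \tag{7}$$
By (2), $b_j(N\eta)\ge c(j,S_N)-d_j$. Summing (5) over the roots at $t=N\eta$ therefore gives
$$C\le\gamma\delta F^*+C^*. \tag{8}$$
Add $\delta-1$ times (8) to (7) and divide by $\delta$:
$$F+C\le(\delta-0.06)\,\gamma F^*+\Big(1+\frac{0.89}\delta\Big)C^*+\frac{n\eta}\delta .$$
Since $\delta=1.172$ and $\gamma<1.582$, the coefficients of $F^*$ and $C^*$ are both below $1.7594$. Also $n\eta=V/2000\le0.0005\,\mathrm{OPT}$. Hence $F+C\le1.76\,\mathrm{OPT}$. $\square$

## 4. Concluding remarks

The extra term in $b_j$ is used only once, in the first inequality of Case 1. It makes the two lower bounds there differ by exactly $t-1$, whatever the value of $d_j$. This dictates the weight $1/(t-1)$, and it allows each client to be treated separately.

We chose the constants for ease of checking and do not claim that $1.76$ is the exact ratio of the algorithm. The single-level rounding methods of [7, 14] may well lead to a smaller constant for two levels, and we have not pursued this. It would be interesting to know how close an elementary argument can come to the lower bound of $1.539$.
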